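\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{assumption}{H\!\!}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Kset}{\mathsf{K}}
\newcommand{\Sset}{\mathsf{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exact Iteration Complexity of Incremental\\ Expectation Maximization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The best global guarantees for incremental EM methods scale as $1/\eps$, where $\eps$ is the target for the squared gradient norm. We ask whether any data set makes these methods that slow. For a fixed analytic exponential family model with $d$ parameters and bounded sufficient statistics, the answer is no. On compact parameter sets, and uniformly over the data, incremental EM needs ${\cal O}(n\eps^{-1/2}\log^{d-1}(1/\eps))$ iterations on $n$ observations. This order is exact, including the power of the logarithm: a gene counting model attains it under every ordering of the observations. For the variance reduced methods sEM-VR and FIEM with step size of order $n^{-2/3}$, the factor $n$ becomes $n^{2/3}$. That bound is exact when $\log^3(1/\eps)\lesssim n\lesssim\eps^{-3/2}\log^{-6}(1/\eps)$, and exact up to one logarithm for larger $n$. For incremental EM, the exponent of the classical $1/\eps$ rate reappears when $d$ grows like $\log(1/\eps)/\log\log(1/\eps)$.
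\end{abstract}

\section{Introduction}
Fitting a latent variable model to observations $y_1,\dots,y_n$ leads to the non-convex problem
\begin{equation}\label{eq:obj}
\min_{\theta\in\Theta}\ \cL(\theta):=R(\theta)-\frac1n\sum_{i=1}^n\log g(y_i;\theta),\qquad g(y;\theta)=\int_{\sf Z}f(z,y;\theta)\,\mu({\rm d}z),
\end{equation}
where $\Theta\subseteq\RR^d$ is open, $R$ is a penalty and $0<g(y_i;\theta)<\infty$. We take the complete data likelihood from a curved exponential family,
\[
f(z,y;\theta)=f_0(z,y)\exp\big(\ip{S(z,y)}{\phi(\theta)}-\psi(\theta)\big).
\]
Let $p_i(z;\theta)=f(z,y_i;\theta)/g(y_i;\theta)$. The {\sf E-step} and the {\sf M-step} are the maps
\[
\bar s_i(\theta)=\int S(z,y_i)\,p_i(z;\theta)\,\mu({\rm d}z),\qquad
\bar\theta(s)=\arg\min_{\theta\in\Theta}\big\{R(\theta)+\psi(\theta)-\ip{s}{\phi(\theta)}\big\}.
\]
With $\bar s=n^{-1}\sum_i\bar s_i$, the batch EM (bEM) method of \citet{dlr} iterates $\bar\theta\circ\bar s$.

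Incremental methods avoid a full pass over the data at every iteration. Call $\theta$ an \emph{$\eps$-stationary point} if $\|\nabla\cL(\theta)\|^2<\eps$. \citet{karimi} proved that the incremental EM (iEM) method of \citet{neal} reaches such a point in ${\cal O}(n/\eps)$ iterations. They obtained ${\cal O}(n^{2/3}/\eps)$ for the sEM-VR method of \citet{chen} and for their own fast incremental EM (FIEM) method. Their experiments, and the later improvements of their bounds, concern the dependence on $n$.

This paper concerns the dependence on $\eps$. The first assumption of \citet{karimi} bounds the sufficient statistics, and they use it to obtain Lipschitz constants. In an exponential family it says much more: the {\sf E-step} is analytic in the natural parameter, with a radius that does not depend on the data. This suggests the following question. \emph{Once the model is fixed, is there any data set on which these methods need order $1/\eps$ iterations? If not, how many do they need?} Write $\Lambda:=\log(1/\eps)$. We prove the following.
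\begin{itemize}
\item The iEM method produces, in expectation, only ${\cal O}(n\eps^{-1/2}\Lambda^{d-1})$ iterates in a given compact set that are not $\eps$-stationary (Theorem~\ref{thm:iem}). The count is over the whole infinite run, and the constant does not depend on the data.
\item The corresponding bound for sEM-VR and FIEM is ${\cal O}(n^{2/3}\eps^{-1/2}\Lambda^{d-1}+n\Lambda^{d+1})$, and also ${\cal O}(n^{2/3}\eps^{-1/2}\Lambda^{d})$, for $n\gtrsim\Lambda^3$ (Theorem~\ref{thm:vr}). In fixed dimension this also improves on the ${\cal O}(n+\sqrt n/\eps)$ cost of SPIDER-EM \citep{spiderem}, the best bound we know of for an incremental EM method.
\item The factor $\eps^{-1/2}\Lambda^{d-1}$ is attained by all these methods in one fixed model for each $d$. For iEM this holds for every order of the observations. If $d$ may grow like $\Lambda/\log\Lambda$, then iEM can need $n\eps^{-1+o(1)}$ iterations (Theorem~\ref{thm:lower}).
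\end{itemize}
The algorithms are unchanged, apart from a constant factor in the step size. The only added hypothesis is that $\phi$ and $\psi+R$ are analytic, which holds in both examples of \citet{karimi}.

\paragraph{Prior Work}
Asymptotic convergence of bEM goes back to \citet{wu}. \citet{fgm} sharpened the constants for FIEM and gave an alternative ${\cal O}(\sqrt n/\eps^{3/2})$ bound. \citet{spiderem} reached ${\cal O}(n+\sqrt n/\eps)$ conditional expectations with a new algorithm. \citet{kunstner} proved an ${\cal O}(1/\eps)$ bound for bEM in Kullback--Leibler divergence. Faster rates are known under additional conditions on the landscape, such as a logarithmic Sobolev inequality \citep{caprio}. We impose no condition of that kind.

For general smooth finite sums in high dimension, $\sqrt n/\eps$ is optimal \citep{fang,peng}. Fixing the dimension and bounding the domain do not by themselves give the exponent $1/2$. On the cube with $d\ge4$, deterministic methods need $\eps^{-(d-1)/(d+1)}$ queries, up to logarithms, when only the gradient is assumed Lipschitz \citep{ou}. For a \emph{single} analytic or definable function, the \L ojasiewicz inequality shows that bounded descent sequences have finite length \citep{absil}, and \citet{josz} deduces an $o(\eps^{-1/2})$ bound for gradient descent. Those constants depend on the function, hence on $n$ and on the data. Theorem~\ref{thm:lower} shows that no such bound holds uniformly for EM.

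Our geometric tool is the quantitative Sard theory of \citet{yomdin}, including his reduction to Taylor polynomials. The degree dependence $D^{d-1}$ for polynomials, and the idea of obtaining it from the length of an auxiliary algebraic curve, are due to \citet{dk}. Lemma~\ref{lem:poly} is a version of these known results, proved here for completeness. The valley in our lower bound is a trigonometric relative of Nesterov's Chebyshev--Rosenbrock function \citep[see][]{jarre}. The new steps are the passage from near-critical values to stochastic, non-monotone EM iterations, and the realization of the valley as a log-likelihood.

\section{Incremental EM Methods and Their Iteration Count}\label{sec:methods}
Let $i_k,j_k$, $k\ge0$, be independent and uniform on $\{1,\dots,n\}$. Iterates carry superscripts and coordinates carry subscripts.

The iEM method starts from $\theta^0$. Let $\tau_i^k$ be the last $k'<k$ with $i_{k'}=i$, or $0$ if there is none. Then
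\begin{equation}\label{eq:iem}
s^k=\frac1n\sum_{i=1}^n\bar s_i(\theta^{\tau_i^k}),\qquad\theta^k=\bar\theta(s^k),\qquad k\ge1 .
\end{equation}
The variance reduced methods start from $s^0$, set $\theta^k=\bar\theta(s^k)$ for all $k\ge0$, and use a step size $\gamma$:
\begin{equation}\label{eq:vr}
s^{k+1}=(1-\gamma)s^k+\gamma\Big(\bar s_{i_k}(\theta^k)-\bar s_{i_k}(\theta^{t_{i_k}^k})+\frac1n\sum_{i=1}^n\bar s_i(\theta^{t_i^k})\Big).
\end{equation}
For sEM-VR with epoch length $m$, we have $t_i^k=m\lfloor k/m\rfloor$. For FIEM, $t_i^k$ is the last $k'<k$ with $j_{k'}=i$, or $0$ if there is none, and we put $m=n$.

Earlier analyses bound $\EE\|\nabla\cL(\theta^K)\|^2$ for an independent index $K$ that is uniform among $K_{\max}$ iterations. This quantity cannot decay faster than $1/K_{\max}$, because the first iterate alone contributes that much. We instead bound the expected \emph{number} of iterates that are not $\eps$-stationary. If this number is at most $\bar N$, then an $\eps$-stationary point appears within $\bar N+1$ iterations in expectation, and the same random termination rule gives
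\begin{equation}\label{eq:random}
\PP\big(\|\nabla\cL(\theta^K)\|^2\ge\eps\big)\le\bar N/K_{\max}.
\end{equation}
By Markov's inequality, the results of \citet{karimi} give $\bar N={\cal O}(n/\eps)$ for \eqref{eq:iem} and $\bar N={\cal O}(n^{2/3}/\eps)$ for \eqref{eq:vr}.

\subsection{Example: Gene Counting}\label{sec:gene}
Our lower bounds use a model of the type behind the gene counting algorithm of \citet{ceppellini}. Let $\Theta=(-1,1)^d$ and $R=0$. The latent variable $z=(z',z'')\in{\sf Z}=\{\pm1\}^d\times\{\pm1\}^d$ records two alleles at each of $d$ loci. Its $2d$ entries are independent, and $z_j',z_j''$ have mean $\theta_j$. An observation is a table of genotype likelihoods $y\in[\frac12,\frac32]^{\sf Z}$, whose Lebesgue density given $z$ is $y\mapsto y(z)$. Thus $g(y;\theta)=\EE_\theta[y(z)]$, and
\[
S=\frac{z'+z''}2,\qquad\phi_j(\theta)=\log\frac{1+\theta_j}{1-\theta_j},\qquad\psi(\theta)=-\sum_{j=1}^d\log(1-\theta_j^2).
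\]
The {\sf M-step} minimizes $-\sum_j\{(1+s_j)\log(1+\theta_j)+(1-s_j)\log(1-\theta_j)\}$. For $s\in\Theta$ this function is $\frac12$-strongly convex, and $\bar\theta(s)=s$.

\section{Iteration Complexity of Incremental EM Methods}\label{sec:main}
We begin with the assumptions. All proofs are in the appendix.
\begin{assumption}\label{h:bdd}
There is a constant $C_S>0$ such that $\|S(z,y_i)\|\le C_S$ for all $z$ and $i$.
\end{assumption}
\begin{assumption}\label{h:an}
The functions $\phi$ and $\psi+R$ are real analytic on $\Theta$.
\end{assumption}
\begin{assumption}\label{h:m}
The {\sf M-step} has a unique solution in $\Theta$ at each $s$ of the form $n^{-1}\sum_i\bar s_i(\vartheta^i)$ with $\vartheta^1,\dots,\vartheta^n\in\Theta$.
\end{assumption}
Fix a compact set $\Kset\subset\Theta$. Throughout, $\eps\le1/3$. The letter $C$ denotes constants that depend only on $C_S,\phi,\psi+R,\Kset$ and, where H\ref{h:vr} below is assumed, on $\Sset,L,\upsilon$. They may depend on $d$. \emph{They never depend on $n$, $\eps$ or the observations.}

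Let $C_\phi\ge1$ bound the norm of the Jacobian ${\rm J}_\phi$ on $\Kset$, and let $h(s):=s-\bar s(\bar\theta(s))$. Fisher's identity $\nabla\cL=\nabla(\psi+R)-{\rm J}_\phi^\top\bar s$ and the optimality condition of the {\sf M-step} give
\begin{equation}\label{eq:fisher}
\nabla\cL(\bar\theta(s))={\rm J}_\phi(\bar\theta(s))^\top h(s).
\end{equation}

\subsection{Near-Critical Values of the Likelihood}
The $1/\eps$ rate allows for a run that lowers the objective by a constant while the gradient norm stays of order $\sqrt\eps$. Such a run would pass through a large set of values of $\cL$ at points of small gradient. We show that the set
\[
{\sf Crit}(\delta):=\{\cL(\theta):\theta\in\Kset,\ \|\nabla\cL(\theta)\|\le\delta\}
\]
is in fact small. The first step uses the exponential family structure.
\begin{Lemma}\label{lem:hol}
Assume H\ref{h:bdd}, H\ref{h:an}. There are $r,C_0>0$, independent of $n$ and the data, such that for each $\vartheta\in\Kset$ the function $\cL-\cL(\vartheta)$ extends holomorphically to the complex ball of radius $r$ around $\vartheta$, with modulus at most $C_0$.
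\end{Lemma}
Hence $\cL$ is locally within $\delta^2$ of a polynomial of degree ${\cal O}(\log(1/\delta))$. For polynomials we have:
\begin{Lemma}\label{lem:poly}
Let $p$ be a real polynomial on $\RR^d$ of degree at most $D$, where $D\ge1$, and let $U=\{x:\|x\|<1,\ \|\nabla p(x)\|<\delta\}$. Then $p(U)$ is a union of at most $(2D)^d$ intervals of total length at most $2d^2(3D)^{d-1}\delta$.
\end{Lemma}
\begin{Prop}\label{prop:sard}
Assume H\ref{h:bdd}, H\ref{h:an}, and let $\ell(\delta)=\log({\rm e}+1/\delta)$. For each $\delta>0$, the set ${\sf Crit}(\delta)$ is covered by at most $C\ell(\delta)^d$ intervals of total length at most $C\delta\,\ell(\delta)^{d-1}$.
\end{Prop}

\subsection{Incremental EM Method}
The quantity known to decrease along \eqref{eq:iem} is the free energy of \citet{neal}. Its excess over $\cL(\theta^k)$ equals, up to the factor $n$, a lower bound on its next expected decrease, and it also bounds the squared gradient norm up to a constant. So the free energy can only fall slowly while it is close to a near-critical value. This leads to:
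\begin{Theorem}\label{thm:iem}
Assume H\ref{h:bdd}, H\ref{h:an}, H\ref{h:m}, and let $\theta^0\in\Kset$. The iEM method satisfies
\[
\EE\,\#\big\{k\ge1:\theta^k\in\Kset,\ \|\nabla\cL(\theta^k)\|^2\ge\eps\big\}\ \le\ C\,\frac{n}{\sqrt\eps}\,\Lambda^{d-1}.
\]
The same bound without the factor $n$ holds for the bEM method.
\end{Theorem}
Suppose that all iterates lie in $\Kset$ and that $K$ is uniform on $\{1,\dots,K_{\max}\}$. The gradient is bounded by $C$ on $\Kset$, so integrating \eqref{eq:random} over $\sqrt\eps$ yields
\[
\EE\|\nabla\cL(\theta^K)\|\le C\frac{n}{K_{\max}}\log^d\Big({\rm e}+\frac{K_{\max}}n\Big),
\]
compared with the earlier $C\sqrt{n/K_{\max}}$. An example is the penalized mixture of $M$ unit-variance Gaussians in \citep{karimi}, with $|y_i|\le B$. There the {\sf M-step} keeps the means in $[-B,B]$ and the weights bounded away from zero, so a single $\Kset$ serves for all data sets, and $d=2M-1$.

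\subsection{Variance Reduced EM Methods}
For \eqref{eq:vr} we work in the space of statistics, with $V:=\cL\circ\bar\theta$. The next assumption collects the conclusions of Lemmas 3 and 4 of \citet{karimi}.
\begin{assumption}\label{h:vr}
There are a compact convex set $\Sset$ and constants $L,\upsilon>0$ such that, on $\Sset$, the map $\bar\theta$ is well defined with values in $\Kset$, the maps $\nabla V$ and $\bar s_i\circ\bar\theta$ are $L$-Lipschitz, and
\[
\ip{\nabla V(s)}{h(s)}\ge\upsilon\|h(s)\|^2,\qquad\|\nabla V(s)\|\le L\|h(s)\|.
\]
\end{assumption}
Let $s^0\in\Sset$ and $\zeta:=\inf\{k:s^k\notin\Sset\}$. \citet{karimi} work with $\zeta=\infty$. We do not need this, and we count the iterations before $\zeta$.

These methods have no monotone free energy, so they could cross a near-critical interval many times. We show that, after a short descent, they never return to that interval with probability at least $1/2$.
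\begin{Theorem}\label{thm:vr}
Assume H\ref{h:bdd}, H\ref{h:an}, H\ref{h:vr}. There are constants $c_0\in(0,1]$ and $C\ge1$ such that, if
\begin{equation}\label{eq:step}
m\ge C\Lambda^3\qquad\text{and}\qquad m^{-1}\le\gamma\le c_0m^{-2/3},
\end{equation}
then the sEM-VR and FIEM methods satisfy
\[
\EE\,\#\big\{k<\zeta:\|h(s^k)\|^2\ge\eps\big\}\ \le\ C\min\Big\{\frac{\Lambda^{d-1}}{\gamma\sqrt\eps}+m\Lambda^{d+1},\ \frac{\Lambda^{d}}{\gamma\sqrt\eps}\Big\}.
\]
\end{Theorem}
By \eqref{eq:fisher} and H\ref{h:vr}, the theorem also holds with $\nabla\cL(\theta^k)$ or $\nabla V(s^k)$ in place of $h(s^k)$, after changing $C$.

\paragraph{Comparing the Rates}
Take $m\asymp n$ and $\gamma\asymp n^{-2/3}$, and suppose as in \citep{karimi} that the iterates stay in the compact sets above. Then an $\eps$-stationary point costs
\begin{equation}\label{eq:cost}
{\cal O}\big(n+n^{2/3}\eps^{-1/2}\Lambda^d\big)
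\end{equation}
conditional expectations. When $n<C\Lambda^3$, iEM already achieves \eqref{eq:cost}. Since $\Lambda^d={\cal O}(\eps^{-1/6})$ and $n^{2/3}\eps^{-2/3}\le n+\sqrt n/\eps$, the bound \eqref{eq:cost} is never of larger order than that of SPIDER-EM. It is of smaller order as soon as $\eps\ll n^{-1/2}$. At the statistical accuracy $\eps=1/n$, the known bounds are $n^{5/3}$ for FIEM and $n^{3/2}$ for SPIDER-EM, while \eqref{eq:cost} gives $n^{7/6}\log^dn$.

\section{Worst-Case Examples}\label{sec:lower}
Consider the model of Section~\ref{sec:gene} with $\Kset=\Sset=[-0.9,0.9]^d$. It satisfies H\ref{h:bdd} with $C_S=\sqrt d$, as well as H\ref{h:an} and H\ref{h:m}. Here $V=\cL$ and $\partial_jV(s)=2h_j(s)/(1-s_j^2)$, and the Jacobian of $\bar s_i$ is the posterior covariance of $S$ times ${\rm J}_\phi$. So H\ref{h:vr} holds with $\upsilon=2$ and $L={\cal O}(d)$, for every data set.

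The hard data sets produce a shallow winding valley. For an integer $\nu\ge1$, put $\omega=4\pi(\nu+1)$ and $\rho=1/(8\omega)$, and define
\[
r_j(\theta)=4\sin\theta_{j+1}-\sin(\omega\theta_j),\qquad P(\theta)=4\theta_1^2+100\sum_{j=1}^{d-1}r_j(\theta)^2,\qquad\Omega=\{\theta\in\Theta:P(\theta)\le3\}.
\]
All methods start from $\theta^0=(-\frac12,0,\dots,0)$, with $s^0=\theta^0$ in \eqref{eq:vr}. Note that $P(\theta^0)=1$.
\begin{Lemma}\label{lem:valley}
(a) If $\theta\in\Theta$ and $\theta_1\le-1/8$, then $\|\nabla P(\theta)\|\ge\omega^{1-d}$.

(b) The closed $\rho$-neighborhood of $\Omega$ lies in $\Kset$. Every path in this neighborhood from $\theta^0$ to $\{\theta_1\ge-1/4\}$ has length at least $\nu^{d-1}/4$.
\end{Lemma}
Next, a small multiple of $P$ is nearly an objective of the form \eqref{eq:obj}. The reason is that a real polynomial with no small roots splits into quadratic factors, and each factor is the likelihood of one observation.
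\begin{Lemma}\label{lem:data}
Let $\eps\le10^{-4}$ and $a=2\sqrt\eps\,\omega^{d-1}$, and suppose that
\begin{equation}\label{eq:small}
10^5\,d\Lambda\,{\rm e}^{20\omega}\,a\le1 .
\end{equation}
For every $n\ge8d\Lambda$ there is a data set of size $n$ for which $\cL={\rm const}+aP+{\cal E}$, where $|{\cal E}|\le\eps$ and $\|\nabla{\cal E}\|\le\eps$ on $\Theta$.
\end{Lemma}
The methods must cover a long distance with little decrease available, which forces many short steps.
\begin{Theorem}\label{thm:lower}
Fix $d\ge1$. There is $c>0$, depending only on $d$, such that for all small enough $\eps$ and all $n\ge8d\Lambda$, some data set of size $n$ has the following properties.
\begin{itemize}
\item[(i)] For every index sequence $(i_k)$, all iEM iterates lie in $\Kset$, and $\|\nabla\cL(\theta^k)\|^2\ge\eps$ for all $k\le c\,n\eps^{-1/2}\Lambda^{d-1}$. The same holds for bEM without the factor $n$.
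\item[(ii)] Consider sEM-VR or FIEM under \eqref{eq:step}. With probability at least $1/2$, we have $s^k\in\Sset$ and $\|\nabla\cL(\theta^k)\|^2\ge\eps$ for all $k\le c\,\gamma^{-1}\eps^{-1/2}\Lambda^{d-1}$.
\end{itemize}
If instead the dimension may depend on $\eps$, then:
\begin{itemize}
\item[(iii)] As $\eps\to0$, there is $d=(1+o(1))\Lambda/\log\Lambda$ such that, for every $n\ge\Lambda^2$, some data set of size $n$ satisfies (i) with $c\,\eps^{-1/2}\Lambda^{d-1}$ replaced by $\eps^{-1+o(1)}$.
\end{itemize}
\end{Theorem}
Part (i) shows that Theorem~\ref{thm:iem} is exact. It also shows that no cyclic, greedy or clairvoyant choice of observations improves the worst case. For $m\asymp n$ and $\gamma\asymp n^{-2/3}$, part (ii) matches Theorem~\ref{thm:vr} when $\Lambda^3\lesssim n\lesssim\eps^{-3/2}\Lambda^{-6}$, and is within a factor $\Lambda$ of it for larger $n$. In part (iii) we have ${\rm e}^{{\cal O}(d)}=\eps^{-o(1)}$. Hence no bound of the form ${\rm e}^{{\cal O}(d)}n\eps^{-\alpha}$ with $\alpha<1$ holds for iEM, and the exponent of \citet{karimi} is the right one for a dimension-free statement.

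\section{Conclusion}
For analytic exponential family models with bounded statistics, the worst-case dependence of incremental EM on the accuracy is $\eps^{-1/2}\log^{d-1}(1/\eps)$. The upper bounds come from the scarcity of near-critical likelihood values, and the lower bounds from data sets whose likelihood has a winding valley. The constants grow quickly with $d$, as Theorem~\ref{thm:lower}(iii) shows any bound with this exponent must. The lower bounds concern the stated algorithms and step sizes; they are not oracle lower bounds. For the variance reduced methods, a gap of at most one logarithm remains when $n$ exceeds $\eps^{-3/2}\Lambda^{-6}$.

\appendix
\section{Proof of Lemma~\ref{lem:hol}}
By H\ref{h:an}, $\phi$ and $\psi+R$ extend holomorphically to a complex neighborhood of $\Kset$. By compactness, there is $r>0$ such that on each complex ball of radius $r$ centered at some $\vartheta\in\Kset$, the real points lie in $\Theta$, $|\psi+R|\le C$, and $\|\phi(\theta)-\phi(\vartheta)\|\le1/(4C_S)$. For real $\theta$ in this ball,
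\begin{equation}\label{eq:ratio}
\cL(\theta)-\cL(\vartheta)=(\psi+R)(\theta)-(\psi+R)(\vartheta)-\frac1n\sum_{i=1}^n\log\int{\rm e}^{S(z,y_i)^\top(\phi(\theta)-\phi(\vartheta))}p_i(z;\vartheta)\,\mu({\rm d}z).
\end{equation}
For complex $\theta$, each integral is holomorphic and lies within ${\rm e}^{1/4}-1<1/2$ of $1$. Its principal logarithm is therefore holomorphic, with modulus at most $\log2$. \qed

\medskip\noindent
Identity \eqref{eq:ratio} holds for all $\theta,\vartheta\in\Theta$. Together with H\ref{h:bdd}, it also gives
\begin{equation}\label{eq:osc}
\max_\Kset\cL-\min_\Kset\cL\le C .
\end{equation}

\section{Proof of Lemma~\ref{lem:poly}}
We use B\'ezout's bound in the following form. A system of $k$ polynomial equations of degree at most $D'$ in $k$ unknowns has at most $(D')^k$ solutions with nonsingular Jacobian.

The polynomial $q(x)=(\delta^2-\|\nabla p(x)\|^2)(1-\|x\|^2)$ has degree at most $2D$. It is positive on $U$ and vanishes on $\partial U$. Define
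\[
\Psi:U\times\RR\to\RR^d,\qquad\Psi(x,\lambda)=\lambda\nabla p(x)-\nabla q(x)/q(x).
\]
By Sard's theorem, some $b\in\RR^d$ is a regular value of both $\Psi$ and $\Psi(\cdot,0)$. Put $q_b(x)=q(x){\rm e}^{\ip bx}$.

\emph{Number of intervals.} On each connected component of $U$, the function $q_b$ attains its maximum. At a maximizer $\Psi(x,0)=b$, so $x$ is a nonsingular solution of $\nabla q+qb=0$. Hence $U$ has at most $(2D)^d$ components, and $p$ maps each onto an interval. After merging the intervals that overlap, it remains to bound the Lebesgue measure of $p(U)$.

\emph{Total length.} The set $\Gamma=\{(x,\lambda):\Psi(x,\lambda)=b,\ \nabla p(x)\ne0\}$ is a smooth one-dimensional manifold. Almost every $t\in p(U)$ is a regular value of $p$. For such $t$, the maximum of $q_b$ on $\overline U\cap\{p=t\}$ is positive, so it is attained at some $x\in U$. The Lagrange condition for $\log q_b$ says that $(x,\lambda)\in\Gamma$ for some $\lambda$. Thus $p$ takes almost every value of $p(U)$ on $\Gamma$, and the area formula gives
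\begin{equation}\label{eq:area}
|p(U)|\le\int_\Gamma|{\rm d}p|\le\delta\sum_{j=1}^d\int_\Gamma|{\rm d}x_j|=\delta\sum_{j=1}^d\int_{-1}^1\#\big(\Gamma\cap\{x_j=u\}\big)\,{\rm d}u .
\end{equation}
Fix $j$. Almost every $u$ is a regular value of $x_j$ on $\Gamma$. For such $u$, each point of $\Gamma\cap\{x_j=u\}$ is a nonsingular solution of
\[
E_k:=\partial_kq+b_kq-\lambda q\,\partial_kp=0,\qquad k=1,\dots,d,
\]
in the unknowns $\lambda$ and $(x_k)_{k\ne j}$. At this point $\partial_lp\ne0$ for some $l$. For $k\ne l$, replace $E_k$ by $E_k\partial_lp-E_l\partial_kp$. At the solution, this is an invertible row operation on the Jacobian. The $d-1$ new equations do not involve $\lambda$ and have degree at most $3D$. The new Jacobian is block triangular, so $(x_k)_{k\ne j}$ is a nonsingular solution of these equations, and $E_l=0$ then determines $\lambda$. Summing over $l$ gives $\#(\Gamma\cap\{x_j=u\})\le d(3D)^{d-1}$. Substituting into \eqref{eq:area} completes the proof. \qed

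\section{Proof of Proposition~\ref{prop:sard}}
Cover $\Kset$ by $C$ open real balls of radius $r/4$ with centers in $\Kset$. It suffices to treat one ball, with center $\vartheta$. By Lemma~\ref{lem:hol}, $F(x)=\cL(\vartheta+rx/4)-\cL(\vartheta)$ is holomorphic and bounded by $C_0$ on $\|x\|<4$. By Cauchy's estimate on complex lines, its homogeneous part of degree $k$ has modulus at most $C_0(\|x\|/4)^k$. Its Taylor polynomial $p$ of degree $D$ therefore satisfies $|F-p|\le C_02^{-D}$ for complex $\|x\|\le2$. Cauchy's estimate then gives $\|\nabla F-\nabla p\|\le C_02^{-D}$ for real $\|x\|\le1$.

Let $D\ge1$ be the least integer with $C_02^{-D}\le\eta:=\min\{\delta,\delta^2\}$. Then $D\le C\ell(\delta)$. If $\|x\|<1$ and $\|\nabla\cL(\vartheta+rx/4)\|\le\delta$, then $\|\nabla p(x)\|<(r+2)\delta$ and $|F(x)-p(x)|\le\eta$. Apply Lemma~\ref{lem:poly} with $(r+2)\delta$, widen each interval by $\eta$ on both sides, and translate by $\cL(\vartheta)$. The total length is at most $C\delta D^{d-1}+2\eta(2D)^d$. Since $\eta\,\ell(\delta)\le C\delta$, the claim follows. \qed

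\section{Proof of Theorem~\ref{thm:iem}}
Let $\cF_k$ be generated by the indices drawn before iteration $k$. Define the surrogate
\[
\Phi_k(\theta)=\cL(\theta)+\frac1n\sum_{i=1}^n{\rm KL}\big(p_i(\cdot;\theta^{\tau_i^k})\,\big\|\,p_i(\cdot;\theta)\big).
\]
For $k\ge1$ it equals $R+\psi-\ip{s^k}\phi$ up to a constant, so $\theta^k$ minimizes it. Let $e_{k,i}$ be the $i$th divergence at $\theta=\theta^k$. Put $G_k=n^{-1}\sum_ie_{k,i}$ and $F_k=\Phi_k(\theta^k)=\cL(\theta^k)+G_k$. Then $F_0=\cL(\theta^0)$, and for every index sequence
\begin{equation}\label{eq:free}
F_{k+1}\le\Phi_{k+1}(\theta^k)=F_k-e_{k,i_k}/n .
\end{equation}
Pinsker's inequality and H\ref{h:bdd} give
\begin{equation}\label{eq:pinsker}
\|\bar s_i(\theta^{\tau_i^k})-\bar s_i(\theta^k)\|^2\le2C_S^2\,e_{k,i}.
\end{equation}
Suppose that $k\ge1$ and $\theta^k\in\Kset$. By \eqref{eq:fisher}, \eqref{eq:pinsker} and convexity, $\|\nabla\cL(\theta^k)\|^2\le C_1^2G_k$ with $C_1=\sqrt2C_\phi C_S$. By \eqref{eq:free} and \eqref{eq:osc}, $G_k\le\cL(\theta^0)-\cL(\theta^k)\le C$.

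Say that such a $k$ has \emph{level} $\delta$ if $\delta^2\le G_k<4\delta^2$. Every iteration counted in the theorem has a level $\delta=2^j\sqrt\eps/C_1\le C$ with an integer $j\ge0$. At level $\delta$ we have $F_k\in{\sf Crit}(2C_1\delta)+[0,4\delta^2]$. By Proposition~\ref{prop:sard}, this set is covered by deterministic intervals $I$ with
\begin{equation}\label{eq:cover}
\sum_I\big(|I|+4\delta^2\big)\le C\delta\,\ell(\delta)^{d-1}+C\delta^2\ell(\delta)^d\le C\delta\Lambda^{d-1}.
\end{equation}
Here we used $\delta\,\ell(\delta)\le C$ and $\ell(\delta)\le C\Lambda$.

Fix one interval $I$, and let $A_k\in\cF_k$ be the event that $k$ has level $\delta$ and $F_k\in I$. Take any times $k_1<\dots<k_l$ at which these events occur. By \eqref{eq:free}, the terms $e_{k,i_k}/n$ at the first $l-1$ of them sum to at most $F_{k_1}-F_{k_l}\le|I|$. The last term is at most $G_{k_l}<4\delta^2$. Hence
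\[
\sum_k{\bf 1}_{A_k}\,e_{k,i_k}/n\le|I|+4\delta^2 .
\]
On $A_k$ we have $\EE[e_{k,i_k}\mid\cF_k]=G_k\ge\delta^2$. Taking expectations gives $\sum_k\PP(A_k)\le n(|I|+4\delta^2)/\delta^2$. By \eqref{eq:cover}, the expected number of iterations of level $\delta$ is at most $Cn\Lambda^{d-1}/\delta$. Summing the geometric series over $j$ proves the bound.

For bEM, take $\tau_i^k=\max\{k-1,0\}$ for all $i$. Then \eqref{eq:free} becomes $F_{k+1}\le F_k-G_k$, and the same argument applies with $G_k$ in place of $e_{k,i_k}/n$. \qed

\section{Proof of Theorem~\ref{thm:vr}}
Let $\cF_k=\sigma(i_l,j_l:l<k)$. For $k<\zeta$, write \eqref{eq:vr} as $s^{k+1}=s^k-\gamma(h^k+\xi^{k+1})$, where
\[
h^k=h(s^k),\qquad\xi^{k+1}=\frac1n\sum_iX_i^k-X_{i_k}^k,\qquad X_i^k=\bar s_i(\theta^k)-\bar s_i(\theta^{t_i^k}).
\]
Put $x_i^k=s^k-s^{t_i^k}$ and $\Delta_k=n^{-1}\sum_i\|x_i^k\|^2$. Since $\|X_i^k\|\le L\|x_i^k\|$,
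\begin{equation}\label{eq:noise}
\EE[\xi^{k+1}|\cF_k]=0,\qquad\EE[\|\xi^{k+1}\|^2|\cF_k]\le L^2\Delta_k,\qquad\|\xi^{k+1}\|^2\le2L^2\big(\Delta_k+\|x_{i_k}^k\|^2\big).
\end{equation}
From \eqref{eq:step} we have $\gamma^3m^2\le c_0^3$ and $\gamma^2m\le c_0^2m^{-1/3}$. We will decrease $c_0$ finitely many times. The constants $C$ in the two lemmas below do not change when we do so.

Let $T$ be a stopping time. We work on $\{T<\zeta\}$, conditionally on $\cF_T$, and write $\EE_T$ for the conditional expectation. By splitting according to the value of $T$, we may treat $T$ as deterministic. For $T\le k\le\zeta$, define
\[
H_k=\gamma\sum_{l=T}^{k-1}\|h^l\|^2,\qquad Q_k=\gamma^2\sum_{l=T}^{k-1}\|\xi^{l+1}\|^2,\qquad M_k=-\gamma\sum_{l=T}^{k-1}\ip{\nabla V(s^l)}{\xi^{l+1}}.
\]
Once $Lc_0\le\upsilon/2$, the smoothness of $V$ and H\ref{h:vr} give
\begin{equation}\label{eq:descent}
V(s^k)\le V(s^T)-\tfrac\upsilon2H_k+LQ_k+M_k,\qquad T\le k<\zeta .
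\end{equation}

\paragraph{Control of the Noise}
Part (a) of the next lemma is the usual variance reduction estimate \citep{reddi,karimi}. Parts (b) and (c) control the fluctuations, which we need at about $\Lambda$ scales simultaneously.
\begin{Lemma}\label{lem:memory}
Let $\sigma$ be a bounded stopping time with $T\le\sigma\le\zeta$.
\begin{itemize}
\item[(a)] $\EE_T\sum_{T\le k<\sigma}\Delta_k\le C(m\Delta_T+\gamma m^2\,\EE_TH_\sigma)$. Consequently, $\EE_TQ_\sigma\le C(\gamma^2m\Delta_T+c_0^3\,\EE_TH_\sigma)$.
\item[(b)] If $H_\sigma\le v$ for a constant $v$, then $\EE_TM_\sigma^2\le C\gamma v(\Delta_T+\gamma mv)$.
\item[(c)] $Q_\sigma\le Cc_0^3H_\sigma+Z$ for some $Z\ge0$ with $\EE_TZ\le C(\gamma^2m\Delta_T+m^{-1/3}\,\EE_TH_\sigma)$.
\end{itemize}
\end{Lemma}
\begin{proof}
The vectors $x_i^k$ obey the linear recursion
\begin{equation}\label{eq:rec}
x_i^{k+1}=\begin{cases}{\bf 1}\{j_k\ne i\}\,x_i^k-\gamma(h^k+\xi^{k+1})&\text{for FIEM},\\ {\bf 1}\{m\nmid k+1\}\,\big(x_i^k-\gamma(h^k+\xi^{k+1})\big)&\text{for sEM-VR}.\end{cases}
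\end{equation}
Let $\tilde\Delta_k=\Delta_k$ for FIEM and $\tilde\Delta_k={\rm e}^{-2(k\bmod m)/m}\Delta_k$ for sEM-VR. In both cases ${\rm e}^{-2}\Delta_k\le\tilde\Delta_k\le\Delta_k$. Expand the square in \eqref{eq:rec}. The cross terms with $\xi^{k+1}$ have conditional mean zero, because $i_k$ and $j_k$ are independent. For the rest, use $\|x-\gamma h\|^2\le(1+\frac1{2m})\|x\|^2+3m\gamma^2\|h\|^2$. Both $(1+\frac1{2m})(1-\frac1m)$ and $(1+\frac1{2m}){\rm e}^{-2/m}$ are at most $1-\frac1{2m}$. Hence
\begin{align}
\EE[\tilde\Delta_{k+1}|\cF_k]&\le\big(1-\tfrac1{2m}\big)\tilde\Delta_k+3m\gamma^2\|h^k\|^2+\gamma^2\EE[\|\xi^{k+1}\|^2|\cF_k]\label{eq:one}\\
&\le\big(1-\tfrac1{4m}\big)\tilde\Delta_k+3m\gamma^2\|h^k\|^2,\label{eq:two}
\end{align}
where the second line uses \eqref{eq:noise} and holds once ${\rm e}^2L^2c_0^2\le1/4$.

(a) Sum \eqref{eq:two} over $T\le k<\sigma$ and take expectations. The bound on $Q_\sigma$ then follows from \eqref{eq:noise}.

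(b) The process $Y_k=(v-H_k)\tilde\Delta_k$ is nonnegative for $k\le\sigma$, and $H_{k+1}$ is $\cF_k$-measurable. On $\{k<\sigma\}$, \eqref{eq:two} gives
\[
\EE[Y_{k+1}|\cF_k]\le(v-H_{k+1})\big(\tilde\Delta_k+3m\gamma^2\|h^k\|^2\big)\le Y_k-\gamma\|h^k\|^2\tilde\Delta_k+3m\gamma^2v\|h^k\|^2 .
\]
Summing yields $\EE_T\sum_{T\le k<\sigma}\gamma\|h^k\|^2\tilde\Delta_k\le v\Delta_T+3\gamma mv^2$. By H\ref{h:vr} and \eqref{eq:noise}, $\EE_TM_\sigma^2\le L^4\gamma^2\,\EE_T\sum_{T\le k<\sigma}\|h^k\|^2\Delta_k$. This proves (b).

(c) For $k\ge T$, split $x_i^k=\hat x_i^k+\check x_i^k$. Here $\hat x$ follows \eqref{eq:rec} without the terms $\xi$, starting from $\hat x_i^T=0$. Likewise $\check x$ follows \eqref{eq:rec} without the terms $h$, starting from $\check x_i^T=x_i^T$. Define $\hat\Delta_k$ and $\check\Delta_k$ accordingly. By \eqref{eq:noise}, $Q_\sigma\le\hat Q+\check Q$, where
\[
\hat Q=4L^2\gamma^2\sum_{T\le k<\sigma}\big(\hat\Delta_k+\|\hat x_{i_k}^k\|^2\big),\qquad\check Q=4L^2\gamma^2\sum_{T\le k<\sigma}\big(\check\Delta_k+\|\check x_{i_k}^k\|^2\big).
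\]
Inequality \eqref{eq:one} holds for $\check x$ without the term in $h^k$. Thus $\EE_T\sum_{T\le k<\sigma}\check\Delta_k\le Cm(\Delta_T+\EE_TQ_\sigma)$, and (a) gives
\begin{equation}\label{eq:check}
\EE_T\check Q\le C\gamma^2m\,(\Delta_T+\EE_TH_\sigma).
\end{equation}

Next, $\hat x_i^k=-\gamma\sum_{l=T}^{k-1}{\bf 1}\{t_i^k\le l\}\,h^l$. The weights $w_r=(1+r/m)^2$ satisfy $\sum_{r\ge1}1/w_r\le m$. The Cauchy--Schwarz inequality therefore gives $\|\hat x_i^k\|^2\le\gamma^2m\sum_{l=T}^{k-1}w_{k-l}{\bf 1}\{t_i^k\le l\}\|h^l\|^2$. It follows that
\begin{equation}\label{eq:hat}
\hat Q\le4L^2\gamma^4m\sum_{T\le l<\sigma}\|h^l\|^2(W_l+\overline W_l),
\end{equation}
where
\[
W_l=\sum_{k>l}w_{k-l}{\bf 1}\{t_{i_k}^k\le l\},\qquad\overline W_l=\sum_{k>l}\frac{w_{k-l}}n\sum_{i=1}^n{\bf 1}\{t_i^k\le l\}.
\]
We claim that there is an absolute constant $C_2$ with
\begin{equation}\label{eq:W}
\EE\big[(W_l+\overline W_l-C_2m)_+\mid\cF_l\big]\le C\sqrt m .
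\end{equation}
For sEM-VR this is immediate, since $W_l,\overline W_l\le4m$.

For FIEM, $t_i^k\le l$ means that $i\notin\{j_{l+1},\dots,j_{k-1}\}$. So $(W_l,\overline W_l)$ is independent of $\cF_l$, and $\overline W_l$ is the conditional expectation of $W_l$ given $(j_k)_k$. The event in the term $k=l+r$ of $W_l$ has probability $b_r=(1-1/n)^{r-1}$. Consider two such events with $r<r'$. If $i_{l+r}=i_{l+r'}$, which has probability $1/n$, their joint probability is $b_{r'}$. Otherwise it is $(1-2/n)^{r-1}(1-1/n)^{r'-r}\le b_rb_{r'}$. Their covariance is thus at most $b_{r'}/n$. Since $m=n$,
\[
\EE W_l=\sum_rw_rb_r\le Cm,\qquad{\rm Var}\,\overline W_l\le{\rm Var}\,W_l\le\sum_r\Big(1+\frac{2r}n\Big)w_r^2b_r\le Cm .
\]
This proves \eqref{eq:W}.

Finally, take $Z=\check Q+4L^2\gamma^4m\sum_{T\le l<\sigma}\|h^l\|^2(W_l+\overline W_l-C_2m)_+$. By \eqref{eq:hat}, $Q_\sigma\le4L^2C_2\gamma^3m^2H_\sigma+Z$. The variable $\|h^l\|^2{\bf 1}\{l<\sigma\}$ is $\cF_l$-measurable. So the bound on $\EE_TZ$ follows from \eqref{eq:check}, \eqref{eq:W} and $\gamma^3m^{3/2}\le m^{-1/2}$.
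\end{proof}

\paragraph{Descent Without Return}
\begin{Lemma}\label{lem:noreturn}
Let $u\ge\eps$, and suppose that $\Delta_T\le\gamma mu$. With conditional probability at least $1/2$,
\begin{equation}\label{eq:noreturn}
V(s^k)\le V(s^T)-\upsilon H_k/8\qquad\text{for all }k\in[T,\zeta)\text{ with }H_k>u .
\end{equation}
\end{Lemma}
\begin{proof}
For $v>0$, let $\sigma_v$ be the first $k\ge T$ such that $k=\zeta$ or $H_{k+1}>v$. This is a stopping time, and $H_{\sigma_v}\le v$. Every $k\in[T,\zeta)$ with $H_k\le v$ satisfies $k\le\sigma_v$.

For $j\ge1$ and $v=2^ju$, let $B_j$ be the event that $M_k>\upsilon v/16$ or $LQ_k>\upsilon v/16$ for some finite $k\in[T,\sigma_v]$. We apply Lemma~\ref{lem:memory} to $\sigma_v\wedge k'$ and let $k'\to\infty$. By Doob's inequality and part (b), the first alternative has probability at most $C\gamma^2m\le Cm^{-1/3}$. For small $c_0$, part (c) shows that the second alternative forces $LZ>\upsilon v/32$. By Markov's inequality, this has probability at most $C(\gamma^3m^2u/v+m^{-1/3})$. Therefore
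\[
\PP(B_j\mid\cF_T)\le C\big(c_0^32^{-j}+m^{-1/3}\big).
\]
Outside $B_j$, \eqref{eq:descent} shows that each $k<\zeta$ with $v/2<H_k\le v$ satisfies
\[
V(s^k)-V(s^T)\le-\upsilon v/4+\upsilon v/8\le-\upsilon H_k/8 .
\]

Put $A=8(\max_\Sset V-\min_\Sset V)/\upsilon$, which is at most $C$ by \eqref{eq:osc}. Let $J\ge1$ be the least integer with $2^Ju\ge u+A+\max_\Sset\|h\|^2$. Since $u\ge\eps$, we have $J\le C\Lambda$. The union of $B_1,\dots,B_J$ thus has conditional probability at most $Cc_0^3+C\Lambda m^{-1/3}$. This is at most $1/2$ for suitable constants in \eqref{eq:step}.

Outside this union, the inequality in \eqref{eq:noreturn} holds whenever $u<H_k\le2^Ju$. Larger values of $H_k$ do not occur before $\zeta$. Indeed, the first $k<\zeta$ with $H_k>u+A$ would satisfy $H_k\le2^Ju$, and hence $V(s^k)<\min_\Sset V$.
\end{proof}

\paragraph{Counting the Iterations}
Put $G_k=\|h^k\|^2+\Delta_k/(\gamma m)^2$. Since $\gamma m\ge1$, we have $G_k\le C$ for $k<\zeta$. Say that $k<\zeta$ has level $\delta$ if $\delta^2\le G_k<4\delta^2$. Every iteration counted in the theorem has one of the at most $C\Lambda$ levels $\delta=2^j\sqrt\eps\le C$, $j\ge0$. At level $\delta$, \eqref{eq:fisher} gives $V(s^k)\in{\sf Crit}(2C_\phi\delta)$.

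Fix an interval $I$ from the cover of this set in Proposition~\ref{prop:sard}. Call $k$ a \emph{visit} if it has level $\delta$ and $V(s^k)\in I$. Set
\[
\beta=\min\Big\{4\gamma m\delta^2,\ \frac{{\rm diam}(\Sset)^2}{\gamma m}\Big\},\qquad u=\frac{8|I|}\upsilon+\eps+\beta .
\]
Taking the geometric mean of the two terms shows that $\beta\le C\delta$. At each visit $T$ we have $\Delta_T\le\gamma m\beta\le\gamma mu$.

Start a \emph{block} $[T,\sigma_u]$ at the first visit $T$. Start the next block at the first visit after $\sigma_u$, and so on. By Lemma~\ref{lem:memory}(a) and monotone convergence, the conditional expected number of visits in a block is at most
\[
1+\delta^{-2}\,\EE_T\sum_{T\le k<\sigma_u}G_k\le1+\delta^{-2}\Big(\frac u\gamma+C\,\frac{m\Delta_T+\gamma m^2u}{(\gamma m)^2}\Big)\le1+\frac{Cu}{\gamma\delta^2}.
\]
Every $k<\zeta$ after the block has $H_k>u$. On the event \eqref{eq:noreturn}, such a $k$ satisfies $V(s^k)<V(s^T)-|I|$ and is not a visit. So each block is the last one with conditional probability at least $1/2$. The expected total number of visits is therefore at most $2+Cu/(\gamma\delta^2)$.

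Now sum over the intervals $I$. The expected number of iterations of level $\delta$ is at most
\[
C\Lambda^d+C\,\frac{\delta\Lambda^{d-1}+(\eps+\beta)\Lambda^d}{\gamma\delta^2}\ \le\ C\,\frac{\Lambda^{d-1}}{\gamma\delta}+C\Lambda^d\min\Big\{m,\frac1{\gamma\delta}\Big\},
\]
where we used $\eps\Lambda\le C\delta$ and $\gamma\delta\le C$. Summing over the levels, with either term of the minimum, gives the two bounds of the theorem. \qed

\section{Proof of Lemma~\ref{lem:valley}}
(a) Define $v\in\RR^d$ by $v_1=1$ and $v_{j+1}=v_j\,\omega\cos(\omega\theta_j)/(4\cos\theta_{j+1})$. Then $\ip{\nabla r_j(\theta)}v=0$ for every $j$, so $\ip{\nabla P(\theta)}v=8\theta_1\le-1$. Since $4\cos1>2$, we have $\|v\|\le\sum_{j=0}^{d-1}(\omega/2)^j\le\omega^{d-1}$. The claim follows.

(b) On $\Omega$ we have $|\theta_1|\le0.87$ and $|r_j|\le1/4$. The latter gives $|\sin\theta_{j+1}|\le5/16$, so $|\theta_{j+1}|\le1/3$. Each $r_j$ is $2\omega$-Lipschitz, and $\rho<1/200$. Hence the closed $\rho$-neighborhood of $\Omega$ lies in $\Kset$, and $|r_j|\le1/2$ on it.

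Suppose that $\theta_j$ changes by at least $1/4$ between the two ends of an arc of the path, where $j<d$. Then $\omega\theta_j$ sweeps an interval of length $\pi(\nu+1)$, so it passes through $\nu+1$ consecutive points of $\pi/2+\pi\mathbb Z$. Their first passage times delimit $\nu$ non-overlapping subarcs. Between the ends of each subarc, $\sin(\omega\theta_j)$ changes by $2$. As $|r_j|\le1/2$, the quantity $4\sin\theta_{j+1}$ changes by at least $1$, so $\theta_{j+1}$ changes by at least $1/4$. Starting from $j=1$, induction gives $\nu^{d-1}$ non-overlapping arcs on each of which $\theta_d$ changes by at least $1/4$. \qed

\section{Proof of Lemma~\ref{lem:data}}
We have
\[
r_j^2=16\sin^2\theta_{j+1}+\sin^2(\omega\theta_j)-4\cos(\omega\theta_j-\theta_{j+1})+4\cos(\omega\theta_j+\theta_{j+1}).
\]
After padding with zero terms, we may therefore write $P(\theta)=\sum_{l=1}^{4d}u_l(\ip{v^l}\theta)$ with $\|v^l\|_1=1$. Each $u_l$ is entire, real on $\RR$, and bounded by $B=1600\,{\rm e}^{20\omega}$ on the complex disc $|t|\le10$.

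Put $N=\lceil\Lambda\rceil$, so that $6\le N\le2\Lambda$. Let $\kappa=\lfloor n/(4dN)\rfloor$. Then $\kappa\ge1$, and so $\kappa\ge n/(8dN)$. Let $b=an/\kappa\le16d\Lambda a$. By \eqref{eq:small}, $bB\le1/2$. Hence ${\rm e}^{-bu_l}$ has modulus between ${\rm e}^{-1/2}$ and ${\rm e}^{1/2}$ on $|t|\le10$. By Cauchy's estimate, its Taylor polynomial $q_l$ of order $2N$ at $0$ satisfies
\[
|q_l(t)\,{\rm e}^{bu_l(t)}-1|\le{\rm e}\cdot4^{-N}\le1/2\qquad\text{for }|t|\le5 .
\]
Thus $q_l$ has no zero in $|t|\le5$, and $\eta_l:=\log(q_l{\rm e}^{bu_l})$ is holomorphic there, with $|\eta_l|\le6\cdot4^{-N}$. By Cauchy's estimate, $|\eta_l'|\le6\cdot4^{-N}$ on $[-1,1]$ as well.

Since $q_l$ has real coefficients, it factors as
\[
q_l(t)=q_l(0)\prod_{k=1}^N(1-\alpha_{lk}t)(1-\alpha_{lk}'t),\qquad|\alpha_{lk}|,|\alpha_{lk}'|\le1/5 ,
\]
where each pair $\alpha_{lk},\alpha_{lk}'$ is either real or complex conjugate, and the value $0$ is allowed. Define
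\[
y_{lk}(z',z'')={\rm Re}\big[(1-\alpha_{lk}\ip{v^l}{z'})(1-\alpha_{lk}'\ip{v^l}{z''})\big].
\]
Then $|y_{lk}(z)-1|\le11/25$ for all $z$, so $y_{lk}$ is a valid observation. Because $z'$ and $z''$ are independent with mean $\theta$,
\[
g(y_{lk};\theta)=(1-\alpha_{lk}\ip{v^l}\theta)(1-\alpha_{lk}'\ip{v^l}\theta).
\]
Take $\kappa$ copies of each $y_{lk}$. Complete the data set with copies of the table $y\equiv1$, whose likelihood is constant. Then
\[
\cL(\theta)={\rm const}-\frac\kappa n\sum_l\log q_l(\ip{v^l}\theta)={\rm const}+aP(\theta)-\frac\kappa n\sum_l\eta_l(\ip{v^l}\theta).
\]
Since $4d\kappa/n\le1/N\le1/6$, the last term and its gradient are bounded by $4^{-N}\le\eps$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Let $d,\nu,\eps$ satisfy the hypotheses of Lemma~\ref{lem:data}; we choose them below. Use the data set of that lemma, and drop the additive constant from $\cL$. Since $\eps\le a/200$,
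\begin{equation}\label{eq:values}
aP\le\cL+a/200\le aP+a/100\quad\text{on }\Theta,\qquad\text{and so}\qquad\cL(\theta^0)-\inf_\Theta\cL\le1.01\,a .
\end{equation}
By Lemma~\ref{lem:valley}(a), $\|\nabla\cL(\theta)\|\ge2\sqrt\eps-\eps\ge\sqrt\eps$ whenever $\theta_1\le-1/8$. It therefore suffices to bound from below the time needed to leave this half-space.

\paragraph{Proof for the iEM and bEM Methods}
Fix any index sequence. By \eqref{eq:free}, $\cL(\theta^k)\le F_k\le\cL(\theta^0)$. Hence $P(\theta^k)\le1.01$, and $\theta^k\in\Omega\subset\Kset$ for all $k$. The same holds for bEM.

The {\sf M-step} objective is $\frac12$-strongly convex, so a bEM step from $\theta$ to $\theta'$ satisfies $\|\theta'-\theta\|^2\le4(\cL(\theta)-\cL(\theta'))$. The squared step lengths of bEM thus sum to at most $5a$. The first step of iEM is a bEM step. For $k\ge1$ we have $\theta^k=s^k$, so \eqref{eq:pinsker}, \eqref{eq:free} and \eqref{eq:values} give
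\[
\sum_{k\ge1}\|\theta^{k+1}-\theta^k\|^2\le\frac{2d}{n^2}\sum_{k\ge1}e_{k,i_k}\le\frac{2d}n\sum_{k\ge1}(F_k-F_{k+1})\le\frac{4da}n .
\]
By \eqref{eq:small}, every step of either method has length at most $\sqrt{5da}\le{\rm e}^{-10\omega}\le\rho$. The polygon through the iterates therefore stays within $\rho$ of $\Omega$.

Let $T$ be the first $k$ with $\theta_1^k>-1/8$. If $T=\infty$, there is nothing to prove. Otherwise, by Lemma~\ref{lem:valley}(b), the polygon from $\theta^1$ to $\theta^T$ has length at least $\nu^{d-1}/4-\rho\ge\nu^{d-1}/8$. For iEM, the Cauchy--Schwarz inequality bounds this length by $\sqrt{4daT/n}$. Using $\omega\le26\nu$, we obtain
\begin{equation}\label{eq:T}
T\ge\frac{n\,\nu^{2(d-1)}}{256\,da}\ge\frac n{512\,d\sqrt\eps}\Big(\frac\nu{26}\Big)^{d-1}.
\end{equation}
For bEM, the same argument gives \eqref{eq:T} with $n/d$ replaced by $4/5$.

For (i), fix $d$ and take $\nu=\lfloor\Lambda/2000\rfloor$. Then ${\rm e}^{20\omega}\le\eps^{-0.26}$ once $\nu\ge1$, so \eqref{eq:small} holds for small $\eps$. Now \eqref{eq:T} proves (i).

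For (iii), take $\nu=\lfloor\sqrt\Lambda\rfloor$ and $d-1=\lfloor(\Lambda/2-21\omega)/\log\omega\rfloor$. Then $d=(1+o(1))\Lambda/\log\Lambda$ and $a\le2{\rm e}^{-21\omega}$. For small $\eps$, this gives \eqref{eq:small} and $8d\Lambda\le\Lambda^2$. Moreover $(d-1)\log(\nu/26)=(\frac12-o(1))\Lambda$. So \eqref{eq:T} reads $T\ge n\eps^{-1+o(1)}$.

\paragraph{Proof for the sEM-VR and FIEM Methods}
Use the data set of (i), and the notation of the proof of Theorem~\ref{thm:vr} with starting time $0$. Thus $\Delta_0=0$, $\theta^k=s^k$ and $V=\cL$. Let $\sigma$ be the first $k$ with $s^k\notin\Omega$ or $s_1^k>-1/8$.

For $k<\sigma$ we have $\gamma(\|h^k\|+\|\xi^{k+1}\|)\le6\sqrt d\,\gamma$. This is at most $\rho/4$ for small $\eps$, because $\gamma\le\Lambda^{-2}$ and $\rho\ge1/\Lambda$. Hence $s^k\in\Sset$ for all finite $k\le\sigma$. Take expectations in \eqref{eq:descent} and use Lemma~\ref{lem:memory}(a). With $\upsilon=2$ and $c_0$ small, we get
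\[
\EE\big[\cL(s^{\sigma\wedge k})+a/200\big]+\tfrac12\,\EE H_{\sigma\wedge k}\le1.01\,a\qquad\text{for all }k .
\]
Letting $k\to\infty$ and using \eqref{eq:values},
\[
\PP(\sigma<\infty,\ s^\sigma\notin\Omega)\le0.34,\qquad\EE H_\sigma\le2.02\,a,\qquad\PP(H_\sigma>25a)\le0.09 .
\]
Let $U^k=\gamma\sum_{l<k}\xi^{l+1}$. By Doob's inequality and Lemma~\ref{lem:memory}(a), for small $\eps$,
\[
\PP\Big(\sup_{k\le\sigma}\|U^k\|>\rho/4\Big)\le16\,\EE Q_\sigma/\rho^2\le Ca\omega^2\le0.05 .
\]

With probability at least $1/2$, none of these three exceptional events occurs. Work on that event. If $\sigma=\infty$, we are done. Otherwise, consider the points
\[
s^k+U^k=\theta^0-\gamma\sum_{l<k}h^l,\qquad0\le k\le\sigma .
\]
They lie within $\rho/4$ of $\Omega$, consecutive ones are at most $\rho/4$ apart, and the last one has first coordinate at least $-1/4$. Lemma~\ref{lem:valley}(b) applies to the polygon through them, so
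\[
\frac{\nu^{d-1}}4\le\gamma\sum_{l<\sigma}\|h^l\|\le\sqrt{\gamma\sigma H_\sigma}\le5\sqrt{\gamma\sigma a}.
\]
Therefore $\sigma\ge(\nu/26)^{d-1}/(800\,\gamma\sqrt\eps)$, which proves (ii). \qed

\end{document}
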